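\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Limits of Approximation Schemes for Production Models\\ with Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify convex production regions by the complexity of approximate equilibrium in Fisher markets. Producers have outputs only. Consumers satisfy W.G.S.\ ({\em Weak Gross Substitutes}) at fixed endowments, but need not have separable utilities and may regard an item as inferior.

Call a region {\em revenue dominant} if raising one price increases the revenue on that item by at least the total absolute change of revenue on the other items. For every fixed region without this property, finding an $\epsilon$-equilibrium is PPAD-hard for some constant $\epsilon>0$. For regions with the property, an auction finds an $\epsilon$-equilibrium with a number of demand and supply queries polynomial in the market size, $1/\epsilon$ and the ratio of the total to the smallest endowment.

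In particular, one linear constraint per producer is tractable in this sense and two are hard. For smooth profit functions, the boundary lies where the positive cross-price elasticities of the supply of an item sum to $1/2$.
\end{abstract}

\section{Introduction}
Weak gross substitutability is the standard condition under which auctions and t\^atonnement compute market equilibria \cite{GK04,CMV05,CF08,GHV}. For markets with production, Kapoor et al.~\cite{KMV} gave an auction for linear utilities and one linear constraint per producer. Shin and Kapoor~\cite{SK} present a PTAS for the Fisher model with separable W.G.S.\ utilities and any number of linear constraints, and state that it extends to all convex production regions. For exchange markets, the analogous assumption of separability was later removed by Garg et al.~\cite{GHV}. We ask for which production regions it can be removed from the model of \cite{SK}.

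Other positive results restrict the consumers in other ways. Convex programs are known for homogeneous utilities \cite{JVY05,JV06}. Tao et al.~\cite{TXZ} extend them to convex production costs, and also prove convergence of proportional response for a class of gross substitutes utilities. Codenotti et al.~\cite{CMV05} combine W.G.S.\ with positive production in the Arrow-Debreu setting. There incomes move with prices, and substitutability assumptions also restrict the response of demand to income (see, e.g., \cite[Definition~2.2]{GHV}). We keep the definition of \cite{SK}, in which the endowment is fixed. It allows {\em inferior} items, whose demand falls with income, and our hard markets use them.

On the negative side, Kehoe~\cite{K85} showed that gross substitutes consumers and production can produce several equilibria. Garg and Vazirani~\cite{GV14} proved PPAD-hardness for linear utilities with piecewise linear production. Both use producers that consume inputs and incomes that depend on prices. For Fisher markets, Deligkas et al.~\cite{DFHM24} prove hardness at constant accuracy, with utilities that violate W.G.S. Chen et al.~\cite{CPY} derive hardness for a whole family of utilities from a single non-monotone market in the family. We follow their general plan of using one violation as a gadget, but the violation comes from the producer.

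In this paper we answer the question for every compact convex region of outputs with nonempty interior. The answer is one inequality on the producer's revenue, which we call revenue dominance. If it fails for a region $Y$, then markets whose producers all have region $Y$ are PPAD-hard at a constant accuracy. This holds even if endowments are bounded and each consumer desires at most two items. If it holds, then an auction with rising and falling prices is an approximation scheme, given demand and supply oracles that break ties consistently. Its number of rounds is polynomial in the number of items, $1/\epsilon$ and the ratio of the total to the smallest endowment, and does not depend on the marginal utilities.

Thus, unless every problem in PPAD has a polynomial time algorithm, separability cannot be dropped from \cite{SK} even for the two constraints $z_1+z_3\le1$, $z_2+z_3\le 1$. One might expect the tractable regions to be those in which supply also has the substitutes property. This is right for polytopes but wrong for curved regions, which tolerate complementary outputs up to a total cross-price elasticity of exactly $1/2$.

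Section~\ref{model} defines the model and revenue dominance. Section~\ref{hard} builds the hard markets, and Section~\ref{inv} proves the properties that hold in all their approximate equilibria. Section~\ref{auction} gives the auction. Section~\ref{analysis} evaluates the criterion for polytopes and smooth regions and states the classification, Theorem~\ref{main}.

\section{Production Model}\label{model}
There are $n$ consumers, $q$ producers and $m$ items. Item $j$ has a raw stock $a_j\ge0$. A price vector $P=(p_1,\dots,p_m)$ is always strictly positive.

\paragraph{Consumers}
Consumer $i$ has an endowment $e_i>0$ of money and a nonempty list of desired items, and she buys only items on her list. Her utility $U_i$ is continuous, concave and nondecreasing. Her program is
\[
CP_i(P):\quad \mbox{Maximize } U_i(X)\quad\mbox{subject to}\quad P\cdot X\le e_i,\ X\ge 0 .
\]
She is a {\em W.G.S.\ consumer} if she has a {\em demand rule}: a choice of an optimal bundle $X_i(P)$ with $P\cdot X_i(P)=e_i$, such that raising $p_k$ never decreases $x_{ij}(P)$ for $j\ne k$. We write $e=\sum_ie_i$ and $e_{min}=\min_ie_i$.

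\paragraph{Producers}
A {\em production region} is a compact convex set $Y\subset\R^d_+$ with nonempty interior. Producer $s$ has a region $Y_s$ whose coordinates are assigned to distinct items. His program is
\[
PP_s(P):\quad \mbox{Maximize } P\cdot Z\quad\mbox{subject to}\quad Z\in Y_s ,
\]
and its value is the profit $\pi_s(P)$. We assume that each item is on some list, and that its capacity $a_j+\sum_s\max_{Z\in Y_s}z_j$ is positive and given.

\paragraph{$\epsilon$-equilibrium}
Let $0<\epsilon\le 1/2$. Prices $P$, bundles $X_i$ and plans $Z_s\in Y_s$ form an {\em $\epsilon$-equilibrium} if
\begin{align*}
I_1:\ &\forall j:\ \textstyle (a_j+\sum_sz_{sj})/(1+\epsilon)\le\sum_ix_{ij}\le a_j+\sum_sz_{sj},\\
I_2:\ &\forall i:\ U_i(X_i)\ge\max\{U_i(X):X\ge0,\ P\cdot X\le e_i/(1+\epsilon)\},\\
I_3:\ &\forall s:\ P\cdot Z_s\ge\pi_s(P)/(1+\epsilon),\\
I_4:\ &\forall i:\ (1-\epsilon)e_i\le P\cdot X_i\le e_i .
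\end{align*}
Conditions $I_2$ and $I_3$ relax their counterparts in \cite{SK}. There, purchased items must have nearly maximal bang-per-buck, which by concavity and $I_4$ gives $I_2$ with accuracy $O(\epsilon)$. Also, profit is compared item by item, which gives $I_3$ on summing. So our lower bound applies to those stronger conditions too. Our algorithm is for $I_1$--$I_4$ as stated.

\paragraph{Revenue dominance}
A price vector is {\em regular} for $Y$ if the optimal plan is unique. Almost all price vectors are regular, since these are the points where the convex profit function is differentiable. We call $Y$ {\em revenue dominant} if
\begin{equation}\label{dom}
\sum_{j\ne k}p_j\,|z'_j-z_j|\ \le\ p'_kz'_k-p_kz_k
\end{equation}
whenever $P$ and $P'$ are regular, $P'$ is obtained from $P$ by raising only $p_k$, and $Z,Z'$ are the optimal plans. This is a diagonal dominance condition, of the kind used in the stability theory of t\^atonnement \cite{AH71}, placed on the revenue of a single producer. It does not depend on the units in which items are measured.

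\section{Hard Markets for the Production Model}\label{hard}
In this section and the next, $Y\subset[0,\zeta]^d$ is a fixed region that is not revenue dominant.

\subsection{Notations and Preliminaries}
Number the coordinates so that (\ref{dom}) fails with $k=1$, at regular prices $P^0,P^1$ with $p^0_1<p^1_1$ and optimal plans $Z^0,Z^1$. For $j\ge2$ let $\bar p_j=p^0_j=p^1_j$. With $t^+=\max(t,0)$, define
\[
C=\sum_{j\ge2}\bar p_j(z^1_j-z^0_j)^+,\qquad D=\sum_{j\ge2}\bar p_j(z^0_j-z^1_j)^+,\qquad r^b=p^b_1(a+z^b_1)\quad(b=0,1),
\]
where $a>0$ is a small stock.

\begin{lemma}\label{gain}
We can choose a rational $a>0$ and scale $P^0,P^1$ by a common factor so that
\[ r^1-r^0=1\qquad\mbox{and}\qquad 0\le D-C\le1<D+C .\]
\end{lemma}
\begin{proof}
Let $\Delta=z^1_1-z^0_1$. Optimality gives $P^0\cdot(Z^1-Z^0)\le0\le P^1\cdot(Z^1-Z^0)$, that is, $p^0_1\Delta\le D-C\le p^1_1\Delta$. Hence $\Delta\ge0$ and
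\[0\le D-C\le p^1_1z^1_1-p^0_1z^0_1<D+C,\]
where the last inequality is the failure of (\ref{dom}). The difference $r^1-r^0$ exceeds $p^1_1z^1_1-p^0_1z^0_1$ by $a(p^1_1-p^0_1)$. So it is positive, at least $D-C$, and less than $D+C$ for small $a$. Scale it to $1$.
\end{proof}

\paragraph{The source problem}
An instance of {\sc Pure-Circuit} consists of nodes and gates, each node being the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item NOT: if the input is $0$ or $1$, the output is its negation.
\item NOR: if both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item PURIFY (one input, two outputs): at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Draw an arc from each input of a gate to each of its outputs. Deligkas et al.~\cite[Theorem~2.1 and Corollary~2.3]{DFHM22} prove that finding a solution is PPAD-complete, even if all in-degrees and out-degrees are at most $2$.

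\subsection{Consumers}
We use two kinds of consumers. An {\em anchor} desires one item and has linear utility for it. A {\em switch} desires two items. She spends her money on the first when its price is below a threshold and on the second when it is above, almost regardless of the price of the second. The next lemma shows that W.G.S.\ permits this. The preferences are indirectly additive in the sense of Houthakker~\cite{H60}.

\begin{lemma}\label{switch}
Let $\theta,w>0$, $M>1$ and $0<\kappa<\min(\theta,w)$. There are a W.G.S.\ consumer with two items, rational parameters and unique optimal bundles, and a number $\epsilon_0>0$, with the following property. If $P\in[1/M,M]^2$ and her bundle satisfies $I_2$ and $I_4$ with $\epsilon\le\epsilon_0$, then the amounts $b_1,b_2$ that she spends satisfy
\[
|b_1+b_2-w|\le\kappa,\qquad p_1\le\theta-\kappa\Rightarrow b_2\le\kappa,\qquad p_1\ge\theta+\kappa\Rightarrow b_1\le\kappa .
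\]
\end{lemma}
\begin{proof}
Choose rationals $\theta',w'$ within $\kappa/2$ of $\theta,w$. Her endowment is $w'$. For an integer $\alpha\ge2$ put
\[
t_0=w'/\theta',\qquad \gamma=(1+t_0)^\alpha,\qquad G(t)=(1+t)^\alpha/\gamma,\qquad \psi(v)=1-\exp(-\gamma v),
\]
and define
\[
\phi_P(y)=G(y/p_1)+y/p_2,\qquad U(X)=\inf_{P>0}\psi(\phi_P(P\cdot X)).
\]
For $t\ge0$ we have $G''/(G')^2\le1/G\le\gamma$. Hence $\phi_P''\le\gamma(\phi_P')^2$, so $\psi\circ\phi_P$ is concave and strictly increasing. It follows that $U$ is nonnegative, nondecreasing, concave and upper semicontinuous. A finite concave function on a polyhedron is also lower semicontinuous \cite[Theorem~10.2]{R70}, so $U$ is continuous on $\R^2_+$.

Next we compute the demand. The function $V(P)=\phi_P(w')$ is smooth and convex in $P$. For $X\neq0$, rescaling prices gives
\[U(X)=\psi\big(\inf\{V(Q):Q>0,\ Q\cdot X=w'\}\big).\]
A bundle $X$ affordable at $P$ has $U(X)\le\psi(\phi_P(P\cdot X))\le\psi(V(P))$. Equality holds exactly when $P\cdot X=w'$ and $P$ attains the displayed infimum. By convexity, this means that $X$ exhausts the budget and is proportional to $-\nabla V(P)$. There is exactly one such bundle. With $t_j=w'/p_j$, its spending satisfies
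\[
b_1+b_2=w',\qquad \frac{b_1}{b_2}=\frac{t_1G'(t_1)}{t_2}=\frac{\alpha t_1}{(1+t_1)t_2}\left(\frac{1+t_1}{1+t_0}\right)^{\alpha}.
\]
The ratio decreases in $p_1$ and increases in $p_2$. So raising either price increases the demand for the other item, which is W.G.S.

As $\alpha\to\infty$, the ratio tends to $\infty$ where $p_1\le\theta'-\kappa/2$ and to $0$ where $p_1\ge\theta'+\kappa/2$, uniformly on $[1/M,M]^2$. Fix $\alpha$ so that the exact demand meets the three bounds on spending with $\kappa/2$ in place of $\kappa$.

Finally, suppose that $\epsilon_r\to0$ and that $X^r$ satisfies $I_2$ and $I_4$ with accuracy $\epsilon_r$ at $P^r\in[1/M,M]^2$. At any limit point $(P,X)$, the bundle $X$ is affordable and $U(X)\ge\psi(V(P))$, so $X$ is the exact demand at $P$. By compactness, bundles satisfying $I_2$ and $I_4$ are uniformly close to the exact demand when $\epsilon$ is small. This gives $\epsilon_0$.
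\end{proof}

We write $\mbox{switch}(j,\theta,k;w)$ for this consumer with first item $j$ and second item $k$. The parameters $M$ and $\kappa$ are fixed in Section~\ref{inv}. The endowments given below are nominal values, and the actual ones are rationals within $\kappa/2$ of them.

\subsection{Construction Overview}
Signals are carried by the prices of certain items, called {\em hubs}. Money arriving at a hub raises its price and drives switches away. Each departing switch brings one unit of money to a producer and moves him from $Z^0$ to $Z^1$. The items that he now makes less of release $D$ units of money, which go to a second hub. The items that he makes more of absorb $C$ units, which come from a third. Since $D+C>1$, repeating this amplifies a signal enough to drive the gates.

\paragraph{Components}
The numbers $W$ and $\Gamma$ are chosen below.
\begin{enumerate}
\item A {\em dump} is an item with stock $1$ and an anchor of endowment $1$. It is the second item of a single switch.

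\item A {\em module} has an owner hub $h$, a threshold $\theta$, a positive target and a negative target. The targets are hubs. The module contains a producer with region $Y$ on $d$ new items $1,\dots,d$, each with stock $a$.

Item $1$ has an anchor of endowment $r^0$ and a {\em controller}, $\mbox{switch}(h,\theta,1;1)$.

Item $j\ge2$ has an anchor of endowment $\bar p_ja/2$ and a {\em regulator}, $\mbox{switch}(j,\bar p_j,k;\bar p_j(a+\zeta))$. Here $k$ is the negative target if $z^1_j>z^0_j$ and the positive target otherwise. A target may be absent, in which case each regulator concerned gets a new dump instead.

\item A {\em bank of size $s$} consists of $2s$ modules with the same owner and targets, and with thresholds $W-1+(r-\frac12)/s$ for $r=1,\dots,2s$.

\item A {\em hub} $h$ is an item with stock $1$, an anchor, and two {\em guards}, $\mbox{switch}(h,W-1,\cdot\,;\Gamma)$ and $\mbox{switch}(h,W+1,\cdot\,;\Gamma)$, whose second items are new dumps. It also has a number $\beta_h$, its {\em bias}, which enters the endowment of its anchor.
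\end{enumerate}

\paragraph{Wiring}
Let $H=\sum_{j\ge2}\bar p_j(a+\zeta)$, $c=8H+6$ and $\lambda=D+C$. Choose an integer $L\ge2$ such that $K=\lambda^L/2\ge25$, and set
\[\mu=\lceil cL\lambda^L\rceil,\qquad \nu=\lceil6\lambda^L\mu\rceil .\]
Each node $v$ of the circuit becomes a hub with bias $\mu Kc_v$. We take $c_v=0$ for the output of a NOT gate, $c_v=-1$ for the output of a NOR gate, and $c_v=\frac12$ and $-\frac12$ for the two outputs of a PURIFY gate. Arcs of PURIFY gates have sign $+$, and the other arcs have sign $-$.

For each arc $(u,v)$ we create hubs $(l,+)$ and $(l,-)$ with bias $0$, for $1\le l<L$. Hub $u$ owns a bank of size $\mu$ with positive target $(1,+)$ and negative target $(1,-)$. Hub $(l,\pm)$ owns a bank of size $\nu$ with positive target $(l+1,\pm)$ and negative target $(l+1,\mp)$. Of the symbols $(L,+)$ and $(L,-)$, the one with the sign of the arc denotes $v$, and the other is an absent target. Every hub owns at most two banks and is a target of at most four.

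\paragraph{Choosing the remaining endowments}
Let $T$ be an integer, independent of the circuit, that bounds for every hub $h$ the sum of $|\beta_h|$ and the endowments of all controllers and regulators that desire $h$. Put $\Gamma=T+1$ and $W=2\Gamma$.

For a module with target $h$ and for $b\in\{0,1\}$, let
\begin{equation}\label{yb}
y^b=\sum_j\bar p_j(\zeta+a/2-z^b_j),
\end{equation}
where the sum is over the items $j$ whose regulator desires $h$. Then $y^1-y^0$ equals $D$ if $h$ is the positive target and $-C$ if it is the negative target. Writing $s$ for the size of a bank, define
\[
R_h=\sum_{\text{banks owned by }h}s\ +\sum_{\text{banks with target }h}s\,(y^0+y^1).
\]
Each term of (\ref{yb}) lies between $0$ and the endowment of its regulator, so $0\le R_h\le T-|\beta_h|$. The anchor of $h$ gets the endowment $W+\beta_h-\Gamma-R_h$, which is at least $1$.

This completes the market. Its size is linear in that of the circuit. The number of different parameter values, and the number of consumers desiring any one item, are bounded independently of the circuit. An exact equilibrium exists by the usual fixed point argument \cite{AD54}, since every item has a positive stock and an anchor.

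\section{Invariances}\label{inv}
We first fix the accuracy. Let $\kappa$ be less than every nominal endowment and threshold, and consider any $\epsilon$-equilibrium. The anchor of an item spends at least a quarter of her nominal endowment, and the supply is at most $\max(1,a+\zeta)$. So $I_1$ bounds the price from below. The stock is positive and the money that can be spent on the item is bounded, so $I_1$ also bounds the price from above. Thus all prices lie in $[1/M,M]$, where $M$ does not depend on $\kappa$, $\epsilon$, the utilities of the switches or the circuit.

Build the switches by Lemma~\ref{switch} with this $M$. Let $\epsilon$ be at most $\kappa$ and at most each of the finitely many values $\epsilon_0$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\kappa$, uniformly over all circuits and all $\epsilon$-equilibria. The lemmas hold for every sufficiently small constant $\kappa$. In particular, we take $\kappa<1/(10\nu)$. By $I_1$, the money spent on an item equals the value of its supply up to $o(1)$.

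\subsection{Modules}
A module with owner $h$ and threshold $\theta$ is in {\em state $0$} if $p_h\le\theta-\kappa$, and in {\em state $1$} if $p_h\ge\theta+\kappa$.

\begin{lemma}\label{module}
A module in state $b$ spends $1-b+o(1)$ on its owner and $y^b+o(1)$ on each target.
\end{lemma}
\begin{proof}
Consider an item $j\ge2$ of the module. If $p_j\le\bar p_j-\kappa$, the money spent on it is $\bar p_j(3a/2+\zeta)+o(1)$, while its supply is worth at most $\bar p_j(a+\zeta)$. If $p_j\ge\bar p_j+\kappa$, the money spent is $\bar p_ja/2+o(1)$, while its supply is worth at least $\bar p_ja$. Both are impossible, so $p_j=\bar p_j+o(1)$.

The controller spends $1-b+o(1)$ on the owner and $b+o(1)$ on item $1$. As $r^0+b=r^b$, we get $p_1(a+z_1)=r^b+o(1)$.

We claim that the plan of the producer is $Z^b+o(1)$. Otherwise, along some sequence with $\kappa\to0$, the prices and plans of such modules converge to a pair $(P,Z)$ with $Z\ne Z^b$. By $I_3$, the plan $Z$ is optimal at $P$. Moreover $P$ agrees with $P^b$ outside the first coordinate, and $p_1(a+z_1)=p^b_1(a+z^b_1)$. Optimality of both plans gives $(p_1-p^b_1)(z_1-z^b_1)\ge0$. Since $a>0$, these two relations force $p_1=p_1^b$. But $P^b$ is regular, so $Z=Z^b$, a contradiction.

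The regulator of item $j$ therefore spends $\bar p_j(a+z^b_j)-\bar p_ja/2+o(1)$ on $j$. She spends the rest, $\bar p_j(\zeta+a/2-z^b_j)+o(1)$, on her second item. Now sum over $j$.
\end{proof}

\subsection{Hubs}
The {\em level} of hub $h$ is $x_h=p_h-W$. A bank of size $s$ owned by $g$ has {\em inflow} $Dsx_g$ at its positive target and $-Csx_g$ at its negative target. Let $J_h$ be the total inflow at $h$, let $s_h$ be the total size of the banks owned by $h$, and put
\[\sigma_h=\beta_h+J_h-s_hx_h .\]

\begin{lemma}\label{hub}
Every hub has $|x_h|<1+\kappa$. If $\sigma_h>c$ then $x_h>1-\kappa$. If $\sigma_h<-c$ then $x_h<-1+\kappa$.
\end{lemma}
\begin{proof}
Let $B_h$ be the money that controllers and regulators spend on $h$, and let $\Gamma-w_h$ be the money that the two guards spend on it. The stock is $1$, so the choice of the anchor gives
\begin{equation}\label{balance}
x_h=\beta_h+B_h-R_h-w_h+o(1).
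\end{equation}
Here $|\beta_h+B_h-R_h|\le T+o(1)$. If $x_h\ge1+\kappa$, both guards spend $o(1)$ on $h$. Then $w_h=\Gamma+o(1)$, and (\ref{balance}) gives $x_h\le-1+o(1)$. If $x_h\le-1-\kappa$, then $w_h=-\Gamma+o(1)$, and (\ref{balance}) gives $x_h\ge1-o(1)$. Both are contradictions, which proves the first statement.

Now take a bank of size $s$ with owner $g$. Since $|x_g|<1+\kappa$, the number of its thresholds below $p_g$ differs from $s(1+x_g)$ by at most $1$. The thresholds are more than $2\kappa$ apart, so at most one of its modules is in neither state. That module spends at most $1+o(1)$ on $g$ and at most $H+o(1)$ on a target. Also $y^0,y^1\in[0,H]$. By Lemma~\ref{module}, the bank spends
\begin{itemize}
\item $s-sx_g$ on its owner, with error at most $2+o(1)$;
\item $s(y^0+y^1)+sx_g(y^1-y^0)$ on a target, with error at most $2H+o(1)$.
\end{itemize}
Hence $B_h-R_h$ differs from $J_h-s_hx_h$ by at most $8H+4+o(1)$. By (\ref{balance}),
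\[|\sigma_h-w_h|\le8H+5+o(1).\]
If $x_h\le1-\kappa$, the upper guard spends $\Gamma+o(1)$ on $h$, so $w_h\le o(1)$ and $\sigma_h\le c$. If $x_h\ge-1+\kappa$, the lower guard spends $o(1)$ on $h$, so $w_h\ge-o(1)$ and $\sigma_h\ge-c$.
\end{proof}

\subsection{Arcs and gates}
\begin{lemma}\label{arc}
An arc $(u,v)$ with sign $\pm$ contributes $\pm\mu Kx_u$ to $J_v$, with error at most $2\mu$.
\end{lemma}
\begin{proof}
First let $h$ be a hub $(l,\pm)$ with $l<L$, so that $\sigma_h=J_h-\nu x_h$, and suppose that $|J_h|\le\nu/2$. If $\sigma_h>c$, Lemma~\ref{hub} gives $x_h>1/2$ and hence $\sigma_h<0$, a contradiction. The case $\sigma_h<-c$ is symmetric. Thus
\begin{equation}\label{follow}
|J_h|\le\nu/2\ \Rightarrow\ |\nu x_h-J_h|\le c .
\end{equation}
Let $\mathbf J_l\in\R^2$ list the inflows from the banks of this arc at $(l,+)$ and $(l,-)$. For $l=L$ we include the inflow at the absent target, defined by the same formula. For $l<L$ let $\mathbf x_l$ list the levels of the two hubs. The wiring gives
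\[
\mathbf J_1=A\binom{\mu x_u}{0},\qquad \mathbf J_{l+1}=A\,(\nu\mathbf x_l),\qquad A=\begin{pmatrix}D&-C\\-C&D\end{pmatrix}.
\]
In the maximum norm, $\|A\|=\lambda$. We show by induction that
\[
\left\|\mathbf J_l-A^l\binom{\mu x_u}{0}\right\|\le c(l-1)\lambda^{l-1}\le\mu\qquad(1\le l\le L).
\]
This is clear for $l=1$. If it holds for some $l<L$, then $\|\mathbf J_l\|\le(1+\kappa)\lambda^L\mu+\mu\le\nu/2$. By (\ref{follow}), the next error is at most $\lambda(c(l-1)\lambda^{l-1}+c)\le cl\lambda^l$.

The matrix $A$ has eigenvectors $(1,-1)$ and $(1,1)$, with eigenvalues $\lambda$ and $D-C$. Therefore
\[
A^L\binom{\mu x_u}{0}=\mu Kx_u\binom{1}{-1}+\frac{\mu x_u(D-C)^L}{2}\binom11 .
\]
By Lemma~\ref{gain}, the last term has norm at most $\mu$.
\end{proof}

\begin{lemma}\label{gates}
Give node $v$ the value $1$ if $x_v\ge0.9$, the value $0$ if $x_v\le-0.9$, and the value $\bot$ otherwise. This solves the {\sc Pure-Circuit} instance.
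\end{lemma}
\begin{proof}
Let $f_v=c_v+\sum_{(u,v)}\pm x_u$, with the signs of the arcs. There are at most two incoming arcs, and $s_v\le2\mu$. So Lemma~\ref{arc} gives $|\sigma_v-\mu Kf_v|\le7\mu$. Since $K\ge25$ and $\mu\ge c$, Lemma~\ref{hub} shows that $v$ has value $1$ if $f_v\ge0.4$ and value $0$ if $f_v\le-0.4$.

For a NOT gate, $f_v=-x_u$, so the gate is satisfied.

For a NOR gate, $f_v=-1-x_u-x_{u'}$. If both inputs have value $0$, then $f_v\ge0.8$. If one has value $1$, then $f_v\le-0.8$, because the level of the other is at least $-1.1$.

For a PURIFY gate, the outputs have $f=x_u+\frac12$ and $f=x_u-\frac12$. If $x_u\ge0$ the first has value $1$, and if $x_u\le0$ the second has value $0$. If $|x_u|\ge0.9$, both have the value of $u$.
\end{proof}

\section{Auction Algorithm for Revenue Dominant Regions}\label{auction}
\subsection{Notations and Preliminaries}
Now let every $Y_s$ be revenue dominant. A {\em supply rule} chooses an optimal plan at every price vector, regular or not, so that (\ref{dom}) always holds. If optimal plans are unique, there is nothing to choose.

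\begin{lemma}\label{rule}
Every revenue dominant region has a supply rule. For a polytope, one may take the lexicographically largest optimal plan.
\end{lemma}
\begin{proof}
Given finitely many price vectors, choose shifts $\xi_r\to0$ that make all of them regular. A common shift preserves the relation of differing in one coordinate. So a limit point of the optimal plans satisfies (\ref{dom}) on this finite set. The sets of optimal plans are compact and (\ref{dom}) is a closed condition, so Tychonoff's theorem gives a rule for all prices. For a polytope, use the shift $(t,t^2,\dots,t^d)$ with $t\downarrow0$.
\end{proof}

The algorithm calls the demand and supply rules as oracles. Choose units so that $e=1$ and every item has capacity $1$. Let $S_j(P)=a_j+\sum_sz_{sj}(P)\le1$ be the supply of item $j$, and let $E_j(P)=\sum_ix_{ij}(P)$ be its demand. Set
\[
\tau=\frac{\epsilon\,e_{min}}{20m},\qquad\eta=\frac{\epsilon\tau}{4},\qquad\delta=\frac\tau4,\qquad N=\left\lceil\frac6\tau\right\rceil,
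\]
\[
F_j(P)=p_j\big(S_j(P)-E_j(P)+\delta\big)-3\tau .
\]
Thus $F_j$ is a slight perturbation of the value of the excess supply.

\begin{lemma}\label{step}
If $P'$ is obtained from $P$ by adding $\eta$ to $p_k$, then
\[F_k(P')-F_k(P)\ge\sum_{j\ne k}|F_j(P')-F_j(P)|+\delta\eta .\]
\end{lemma}
\begin{proof}
By W.G.S., the spending of a consumer on each $j\ne k$ does not decrease, and her spending on $k$ decreases by the sum of these changes. Each producer satisfies (\ref{dom}). The term $p_k(a_k+\delta)$ grows by at least $\delta\eta$. Add these relations and use the triangle inequality.
\end{proof}

\subsection{Algorithm Overview}
As in \cite{GK04,SK}, each item is offered at no more than two adjacent prices, and as in \cite{SK} prices may fall. We divide the whole market into $N$ equal slices, and slice $t$ faces its own price vector $P^t$. A round changes one price in one slice, so a jump in demand or supply has only a small effect. A bar denotes the average over the slices, e.g.\ $\bar F_j=\frac1N\sum_tF_j(P^t)$.

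\begin{algorithm}[!h]
\caption{slice\_auction}
\begin{algorithmic}[1]
\STATE $\forall t,j: p^t_j:=\tau$
\WHILE{there is an item $k$ with $|\bar F_k|>\tau$}
\IF{$\bar F_k<-\tau$}
\STATE add $\eta$ to one smallest price among $p^1_k,\dots,p^N_k$
\ELSE
\STATE subtract $\eta$ from one largest price among $p^1_k,\dots,p^N_k$
\ENDIF
\ENDWHILE
\STATE assign the average bundles $\bar X_i$ and the average plans $\bar Z_s$
\STATE give the unsold amount of each item to one consumer who desires it
\STATE output the prices $P^*=P/(1+\epsilon/4)$, where $p_j=\min_tp^t_j$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}
We measure progress by $\Phi=\sum_j|\bar F_j|$. Potentials of this kind are common in the analysis of t\^atonnement, e.g.\ \cite{CF08}.

\begin{lemma}\label{conv}
Throughout the loop, the prices $p_j^t$ lie in $[\tau,3]$, and the prices of one item differ by at most $\eta$. The loop ends after $O(1/(\epsilon\tau^3))$ rounds.
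\end{lemma}
\begin{proof}
If $p_j=\tau$, then $F_j(P)\le\tau(1+\delta)-3\tau<0$. So initially $|\bar F_j|\le p_jE_j+3\tau$, and $\Phi\le1+3m\tau\le1.15$.

Assume that the bounds on prices and $\Phi\le1.15$ hold before a round. The update rule keeps the prices of each item on two adjacent points of $\tau+\eta\mathbb Z$. A price of $k$ is lowered only if $\bar F_k>0$, and then its largest price exceeds $\tau$. So after the round all prices lie in $[\tau,4]$.

For such prices, $-1\le F_k+3\tau\le4+\tau$. Hence $\bar F_k$ changes by at most $6/N\le\tau$. By Lemma~\ref{step} it moves towards $0$, and it cannot cross $0$ because $|\bar F_k|>\tau$. The same lemma now shows that $\Phi$ decreases by at least $\delta\eta/N$.

At any prices $P$, the total supply is worth at least $p_j$ for each $j$, because every producer could maximize his output of $j$. Hence $\sum_{j'}F_{j'}(P)\ge p_j-1.15$. Averaging over the slices gives $\min_tp^t_j\le\Phi+1.15\le2.3$. So all prices are again at most $3$, which completes the induction.

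The number of rounds is at most $1.15N/(\delta\eta)=O(1/(\epsilon\tau^3))$.
\end{proof}

\begin{lemma}\label{correct}
The algorithm returns an $\epsilon$-equilibrium in which every item is sold out exactly.
\end{lemma}
\begin{proof}
Let $R_j$ and $B_j$ be the averages over $t$ of $p^t_jS_j(P^t)$ and $p^t_jE_j(P^t)$. When the loop ends, $|\bar F_j|\le\tau$ and $\delta p^t_j\le\tau$. So $\tau\le R_j-B_j\le4\tau$. With $p_j=\min_tp^t_j$ we obtain
\[
p_j\bar E_j\le B_j\le R_j-\tau\le(p_j+\eta)\bar S_j-\tau\le p_j\bar S_j .
\]
Thus $\bar E_j\le\bar S_j\le1$, and line 10 makes $I_1$ hold with exact clearing. The unsold amount of $j$ has value
\[p_j(\bar S_j-\bar E_j)\le R_j-B_j+\eta\bar E_j\le5\tau .\]
So line 10 adds at most $5m\tau\le\epsilon e_i/4$ to the cost at $P$ of the bundle of consumer $i$.

We have $P\le P^t\le(1+\epsilon/4)P$, and hence $P^t\le(1+\epsilon/4)^2P^*\le(1+\epsilon)P^*$. The final bundle of consumer $i$ costs at most $(1+\epsilon/4)e_i$ at $P$, so at most $e_i$ at $P^*$. Each $X_i(P^t)$ costs at least $e_i/(1+\epsilon)$ at $P^*$. This proves $I_4$.

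A bundle that costs at most $e_i/(1+\epsilon)$ at $P^*$ is affordable at every $P^t$. It is therefore no better than any $X_i(P^t)$. Concavity and monotonicity give $I_2$.

Finally, $P\cdot Z_s(P^t)\ge\pi_s(P^t)/(1+\epsilon/4)\ge\pi_s(P)/(1+\epsilon/4)$. Averaging and scaling give $I_3$.
\end{proof}

\section{Analysis of the production regions}\label{analysis}
\subsection{Linear constraints}
An edge of a polytope is {\em efficient} if it is the set of optimal plans at some $P>0$.

\begin{lemma}\label{poly}
A polytope is revenue dominant iff the direction of each efficient edge has at most two nonzero coordinates.
\end{lemma}
\begin{proof}
Suppose that the edge $[Z,Z']$ is the optimal set at $P$, and that $w=Z'-Z$ has at least three nonzero coordinates. Among these, let $k$ minimize $p_k|w_k|$, and orient the edge so that $w_k>0$. Lowering and raising $p_k$ slightly gives regular prices with optimal plans $Z$ and $Z'$. In the limit, (\ref{dom}) would give $\sum_{j\ne k}p_j|w_j|\le p_kw_k$. But the left side is at least $2p_kw_k$.

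Conversely, assume the condition on edges, and let $P,P'$ be as in (\ref{dom}). After an arbitrarily small generic translation, the segment from $P$ to $P'$ is regular except at finitely many points, where the optimal set is an edge. Between these points the plan is constant and the revenue on $k$ does not decrease. At such a point $Q$, the plan moves by a vector $w$ with $w_k>0$ and $Q\cdot w=0$. This vector has exactly one other nonzero coordinate $j$, so the revenue lost on $j$ equals the revenue gained on $k$. Sum along the segment and let the translation tend to $0$.
\end{proof}

Polyhedra in which all edges have this form are the polybasic polyhedra of Fujishige et al.~\cite{FMTK}. They include polymatroids, and the simplices $\{Z\ge0:\sum_jc_jz_j\le1\}$ with $c_j>0$ given by one production constraint.

\subsection{Smooth profit functions}
\begin{lemma}\label{smooth}
Suppose that the profit function of $Y$ is twice continuously differentiable at positive prices. Then $Y$ is revenue dominant iff
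\begin{equation}\label{half}
\sum_{j\ne k}p_j\left(\frac{\partial z_k}{\partial p_j}\right)^{+}\le\frac{z_k}{2}\qquad\mbox{for all $P>0$ and all $k$.}
\end{equation}
\end{lemma}
\begin{proof}
The optimal plan is the gradient of the profit function. Differentiating in one direction and integrating in the other shows that (\ref{dom}) is equivalent to
\[
\sum_{j\ne k}p_j\left|\frac{\partial z_j}{\partial p_k}\right|\le z_k+p_k\frac{\partial z_k}{\partial p_k}.
\]
The Hessian is symmetric, so $\partial z_j/\partial p_k=\partial z_k/\partial p_j$. The plan is homogeneous of degree zero, so $p_k\,\partial z_k/\partial p_k=-\sum_{j\ne k}p_j\,\partial z_k/\partial p_j$. Substitute these and use $|t|+t=2t^+$.
\end{proof}

\paragraph{An example}
For $\rho,\omega>0$, consider the nested region with constant elasticities of transformation
\[
Y_{\rho,\omega}=\left\{Z\in\R^3_+:\ \|(z_1,z_2)\|_{1+1/\rho}^{\,1+1/\omega}+z_3^{1+1/\omega}\le1\right\}.
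\]
By duality of norms, its profit is $\pi=\|(Q,p_3)\|_{1+\omega}$, where $Q=\|(p_1,p_2)\|_{1+\rho}$. So $z_3=(p_3/\pi)^\omega$ and $z_j=(Q/\pi)^\omega(p_j/Q)^\rho$ for $j=1,2$. The cross effects involving item $3$ are negative, and
\[
\frac{\partial\log z_1}{\partial\log p_2}=u\,\big(\omega(1-v)-\rho\big),\qquad u=(p_2/Q)^{1+\rho},\quad v=(Q/\pi)^{1+\omega}.
\]
The pair $(u,v)$ ranges over $(0,1)^2$, and items $1$ and $2$ are symmetric. Hence the outputs are substitutes at all prices iff $\omega\le\rho$, whereas the region is revenue dominant iff $\omega\le\rho+\frac12$.

\subsection{Classification}
\begin{theorem}\label{main}
Consider Fisher markets with W.G.S.\ consumers, production regions and $\epsilon$-equilibria as defined in Section~\ref{model}.
\begin{enumerate}
\item Let $Y$ be a fixed region that is not revenue dominant. There is a constant $\epsilon_Y>0$ such that finding an $\epsilon_Y$-equilibrium is PPAD-hard for markets in which every producer has region $Y$. This holds even if the consumers come from a fixed finite set of types with integer endowments, each consumer desires at most two items, and each item is desired by a bounded number of consumers.
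\item If all regions are revenue dominant, and demand and supply rules are given as oracles, then for every $\epsilon\in(0,1/2]$ slice\_auction finds an $\epsilon$-equilibrium in
\[O\!\left(\frac{1}{\epsilon^4}\left(\frac{m\,e}{e_{min}}\right)^{3}\right)\]
rounds. Each round calls each oracle once.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, fix $\kappa$ and then $\epsilon_Y$ as in Section~\ref{inv}. The parameters of the market of Section~\ref{hard} come from a finite set of rationals that depends only on $Y$. So the market can be written down in polynomial time. By Lemma~\ref{gates}, the prices of any $\epsilon_Y$-equilibrium solve the circuit. Multiplying all endowments by a common denominator only rescales the prices.

The second part follows from Lemmas~\ref{conv} and~\ref{correct}, since a round changes the prices of only one slice.
\end{proof}

\begin{corollary}
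In the setting of Theorem~\ref{main}, restrict endowments to integers written in unary, and count each oracle call as one step. In each of the following cases there is a fully polynomial time approximation scheme if the stated condition holds, and the problem is PPAD-hard for some constant $\epsilon$ if it fails.
\begin{enumerate}
\item $Y$ is a polytope: every efficient edge direction has at most two nonzero coordinates.
\item $Y$ has a twice continuously differentiable profit function: inequality (\ref{half}) holds.
\item $Y=Y_{\rho,\omega}$: the elasticities satisfy $\omega\le\rho+\frac12$.
\end{enumerate}
In particular, the scheme applies when each producer has one linear constraint, and the problem is PPAD-hard when each producer has the region $\{Z\in\R^3_+:z_1+z_3\le1,\ z_2+z_3\le1\}$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{main} with Lemmas~\ref{poly} and~\ref{smooth} and the example. In the last region, the optimal set at $P=(1,1,2)$ is the edge from $(1,1,0)$ to $(0,0,1)$.
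\end{proof}

For rational polytopes, the supply rule of Lemma~\ref{rule} is computed by linear programming, so no supply oracle is needed.

\section{Conclusion}
For producers with outputs only and polynomially bounded endowment ratios, revenue dominance marks the limit to which an approximation scheme can be carried from separable to general W.G.S.\ consumers. Within the limit a simple auction converges, and any one region beyond it makes the problem PPAD-hard. We have not tried to optimize the constant $\epsilon_Y$. We leave open whether the dependence on $e/e_{min}$ can be made logarithmic, and where the limit lies when producers also buy inputs.

\end{document}
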